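# Sharp Oracle Complexity of Posterior Means in Variational Inference via Virtual Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) is commonly trusted for posterior means, even when the rest of the approximation is in doubt. We determine the worst-case cost of this task, up to polylogarithmic factors in the exponent, for targets on $\mathbb R^d$ whose potential has Hessian between $\frac12I$ and $\frac32I$. Black-box VI, adaptive importance sampling and Virtual Particle SVGD (VP-SVGD) all query the target at fresh draws from their current approximation. We prove that if these draws are spread over a distance $\rho$, then estimating the mean to error $\varepsilon\ge1$ takes
$$\exp\tilde\Theta\big(1+\rho^2/(d\varepsilon)^{2/3}\big)$$
queries. Small-step Markov chains lie on the polynomial side of this tradeoff. An approximation as spread out as the target has $\rho\asymp\sqrt d$, and constant error then costs $\exp\tilde\Theta(d^{1/3})$, whatever the variational family or optimizer. The same lower bound holds for unrestricted queries if the output has KL divergence $O(d)$ and is stationary under translations. In particular, VP-SVGD with polynomially many particles can have inverse-polynomial Kernel Stein Discrepancy while a one-dimensional marginal is wrong by $\sqrt d/\mathrm{polylog}(d)$ standard deviations. The matching upper bounds come from a new virtual particle algorithm with a causal Gaussian kernel.

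## 1 Introduction

Given a density $\pi\propto e^{-F}$ on $\mathbb R^d$, accessible through $F$ and $\nabla F$, the first quantity one usually wants is its mean. Variational inference fits a distribution $\mu$ to $\pi$ and reports the mean of $\mu$. This is accurate for symmetric targets [8] and in large-sample regimes [7]. Nonparametric methods such as Stein Variational Gradient Descent (SVGD) [2] aim to remove the remaining bias.

Das and Nagaraj [1] gave the first polynomial finite-particle guarantee for a method of this kind on general targets. With batch size one, their algorithm VP-SVGD uses a new *virtual particle* $x_t^{(t)}$ at step $t$ to move all the others:
$$x_{t+1}^{(s)}=x_t^{(s)}-\gamma\big[k(x_t^{(s)},x_t^{(t)})\nabla F(x_t^{(t)})-\nabla_2k(x_t^{(s)},x_t^{(t)})\big].\tag{1}$$
Given the virtual particles, the outputs are i.i.d., and their law has small Kernel Stein Discrepancy (KSD) after $\mathrm{poly}(d)$ steps. Das and Nagaraj asked for minimax lower bounds for particle-based VI. Later work obtained the KSD rate $n^{-1/2}$ for SVGD itself, but the resulting Wasserstein rate is $n^{-\Theta(1/d)}$ [3]. It has remained unclear whether polynomial cost buys even an accurate mean.

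Existing lower bounds cannot decide this, because the mean is easy for other methods. For well-conditioned log-concave targets, Langevin Monte Carlo finds it with $\mathrm{poly}(d)$ queries [9]. A lower bound must therefore use something that distinguishes VI from Markov chain Monte Carlo (MCMC). The virtual particle construction isolates two such features:

1. Each query is a fresh draw from the current approximation.
2. The output is a distribution with controlled KL divergence that is nearly stationary for that objective.

We show that a quantitative form of either feature makes the mean as expensive as the entire distribution.

### 1.1 Contributions

| Result | Access or algorithm | Goal (constant error) | Cost |
|---|---|---|---|
| Das and Nagaraj [1] | VP-SVGD | KSD | $\mathrm{poly}(d)$ |
| Zhou and Suzuki [5], OpenAI [6] | Unrestricted queries | One sample, in TV | $e^{\Omega(\log^{1/3}d)}$ to $d^{o(1)}$ |
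| Baliga [4] | Samples from $\pi$ | Whole law, in $\mathcal W_2$ | $d^{\Theta(d^{1/3})}$ |
| **Theorem 1** | Queries spread over distance $\rho$ | **Mean** | $\exp\tilde\Theta(1+\rho^2/d^{2/3})$ |
| **Corollary 1** | Queries spread over distance $\asymp\sqrt d$ | One sample, in TV | $\exp\tilde\Theta(d^{1/3})$ |
| **Theorems 2 and 3** | Unrestricted queries, variational output | **Mean** | $\exp\tilde\Theta(d^{1/3})$ |

*Table 1: Results for log-concave targets with constant condition number.*

**A Sharp Tradeoff Between VI and MCMC.** Theorem 1 gives the query complexity of the mean as a function of how precisely an algorithm can place its queries. Polynomial cost is possible for $\rho\lesssim d^{1/3}$, and impossible once $\rho$ exceeds $d^{1/3}$ by a polylogarithmic factor.

**A Lower Bound for Every Variational Family.** Theorem 2 allows arbitrary queries and unlimited computation. It constrains only the output, and applies to VP-SVGD under the conditions that give its KSD guarantee.

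**An Optimal Virtual Particle Algorithm.** Causal VP-SVGD (CVP-SVGD) uses one gradient per virtual particle. It converges in $\mathcal W_2$ and in both directions of KL divergence, and yields the matching upper bounds (Theorem 3).

### 1.2 Technical Challenges

**Hiding the Mean of a Log-Concave Target.** A strongly log-concave target has no distant mode in which to hide mass. We add a rapidly oscillating Gaussian field to a quadratic potential. The target then concentrates on an exponentially rare set where the field is large. On that set alone, we apply a force that translates one coordinate. Oscillating fields and smooth gates also appear in [4, 5] (see Appendix E). The new ingredients are the gated translation and a proof that a spread-out distribution misses the rare set, even after stretched-exponentially many adaptive queries.

**Learning Without Samples from the Target.** An optimal algorithm must learn only from its own inaccurate approximation, whose regularity is hard to control. We evaluate the kernel at the particles' Gaussian seeds, so all approximation takes place under one fixed measure. We then prove a dimension-free analyticity estimate for the fixed point of the dynamics, although $F$ is only $C^2$.

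## 2 Notation and Problem Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, $m(\mu)$ for the mean of $\mu$, and $\mu^{(1)}$ for its first marginal. Let $\Gamma=\mathcal N(0,I)$ and $U(x)=F(x)-\frac12|x|^2$. The letters $c,C$ denote positive absolute constants, and $d$ exceeds an absolute constant. The notation $\tilde\Theta$ hides powers of $\log d$.

A *query* at $x$ returns $(F(x),\nabla F(x))$ exactly. Algorithms are adaptive, randomized, and defined for every sequence of answers. Only queries are counted.

**Definition 1 (Diffuse Measure).** A probability measure on $\mathbb R^d$ is *$\rho$-diffuse* if every ball of radius $\rho$ has mass at most $e^{-d}$.

**Definition 2 (Kernel Stein Discrepancy).** Let $\mathcal H_0$ be the reproducing kernel Hilbert space (RKHS) of $k(x,x')=e^{-|x-x'|^2/(2d)}$. Then
$$\mathsf{KSD}(\mu\|\pi)=\sup_{\|g\|_{\mathcal H_0^d}\le1}\int\big(\langle\nabla F,g\rangle-\nabla\cdot g\big)\,d\mu .$$

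**Organization.** Section 3 gives background and Section 4 derives the algorithm. Sections 5 and 6 contain the assumptions and results. Section 7 states the main lemmas, and the appendices give complete proofs.

## 3 Background on the Föllmer Drift

Let $B$ be a Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. For an adapted process $f$, put
$$X(f)=B_1+\int_0^1f_t\,dt,\qquad \mu_f=\mathrm{Law}(X(f)),\qquad\|f\|^2=\mathbb E\int_0^1|f_t|^2dt .$$
We use the following facts [10, 11]. First,
$$\mathsf{KL}(\mu_f\|\Gamma)\le\tfrac12\|f\|^2.\tag{2}$$
Second, let $v(t,x)=\nabla\log\mathbb E\,e^{-U(x+B_{1-t})}$, and let $dY_t=v(t,Y_t)dt+dB_t$ with $Y_0=0$. The *Föllmer drift* $v_t=v(t,Y_t)$ attains equality in (2), and
$$Y_1=X(v)\sim\pi,\qquad v_t=-\mathbb E[\nabla U(Y_1)\mid\mathcal F_t].\tag{3}$$
For our targets $v(t,\cdot)$ is Lipschitz (Appendix A), so $Y$ is adapted to $B$.

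## 4 Algorithm and Intuition

We solve a discretization of (3) with virtual particles. Fix $h\in(0,\frac12]$ and $J=\lceil h^{-2}\rceil$. Set $t_j=j(1-h)/J$ for $0\le j\le J$, set $t_{J+1}=1$, and let $\Delta_j=t_{j+1}-t_j$. There are $J$ steps of length at most $h^2$ and a final step of length $h$. The long final step smooths $\nabla U$.

A *seed* is $z=(z_0,\dots,z_J)$, where $z_j=(B_{t_{j+1}}-B_{t_j})/\sqrt{\Delta_j}$. A *control* is $f=(f_0,\dots,f_J)$, where $f_j$ is a square-integrable $\mathbb R^d$-valued function of $z_{<j}=(z_0,\dots,z_{j-1})$. We identify $f$ with the process equal to $f_j$ on $[t_j,t_{j+1})$. The discrete form of (3) is
$$u=\mathcal R(u),\qquad\mathcal R(f)_j=-\mathbb E[\nabla U(X(f))\mid z_{<j}].\tag{4}$$
Jensen's inequality gives $\|X(f)-X(f')\|_2\le\|f-f'\|$. If $\nabla U$ is $\eta$-Lipschitz with $\eta<1$, then $\mathcal R$ is an $\eta$-contraction and (4) has a unique solution $u$.

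For a bandwidth $b$, define the causal kernels $k_j(z,z')=\exp(-|z_{<j}-z'_{<j}|^2/(2b))$, with $k_0\equiv1$. Let $\Pi$ be the projection onto the centered ball of radius $8\sqrt d$, applied to each $f_j$ separately.

> **Algorithm 1: Causal VP-SVGD (CVP-SVGD)**
>
> **Input:** number of steps $T$, number of outputs $n$, step size $\gamma$, parameters $h,b$.
>
> 1. Draw i.i.d. seeds $z^{(0)},\dots,z^{(T+n-1)}$ and set $f^{(s)}_{0,j}=0$. Particle $s$ at time $t$ has position $x_t^{(s)}=\sum_j\big(\sqrt{\Delta_j}\,z_j^{(s)}+\Delta_j\Pi f_{t,j}^{(s)}\big)$.
> 2. For $t=0,\dots,T-1$, query $F$ at $x_t^{(t)}$. For all $s>t$ and all $j$, set
> $$f_{t+1,j}^{(s)}=f_{t,j}^{(s)}-\gamma\,k_j(z^{(s)},z^{(t)})\big[f_{t,j}^{(t)}+\nabla U(x_t^{(t)})\big].$$
> 3. Draw $S$ uniformly from $\{0,\dots,T-1\}$ and output $x_S^{(T)},\dots,x_S^{(T+n-1)}$.

For $s\ge t$ we have $f_t^{(s)}=f_t(z^{(s)})$, where the control $f_t$ is determined by the first $t$ seeds. Thus query $t$ is a fresh draw from $\mu_{\Pi f_t}$. Given the virtual seeds and $S$, the outputs are i.i.d. from $\bar\mu=\mu_{\Pi f_S}$.

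**Relation to VP-SVGD.** Apart from clipping and the omission of a mean-zero term, this is update (1) on the space of discrete paths, with a block-diagonal kernel frozen at the initial positions. The repulsive term vanishes because the kernel for block $j$ does not depend on block $j$.

## 5 Assumptions

**Assumption 1 (Well-Conditioned Target).** $F\in C^2$, $\|\nabla^2U\|_{\rm op}\le\eta\le\frac12$ everywhere, and $|\nabla U(0)|\le\sqrt d$.

Our minimax results concern the class
$$\mathcal C_d=\{F\in C^2:\ \tfrac12I\preceq\nabla^2F\preceq\tfrac32I,\ \nabla F(0)=0\}.$$
Its members satisfy Assumption 1 with $\eta=\frac12$. Their one-dimensional marginals have variance in $[\frac23,2]$, so errors can be read in posterior standard deviations.

Each lower bound uses just one of the next two assumptions.

**Assumption 2 (Diffuse Queries).** Each query is a fresh draw from a $\rho$-diffuse law, which the algorithm may choose as any function of the past.

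Every law with density at most $C^d$ is $c\sqrt d$-diffuse. Examples are the targets in $\mathcal C_d$, Gaussians with covariance determinant at least $c^d$, normalizing flows of $\Gamma$ with Jacobian determinant at least $c^d$, and mixtures of these. A Langevin step of size $s$ is $c\sqrt{sd}$-diffuse.

**Assumption 3 (Variational Output).** The algorithm returns a probability measure $\mu$ with $\mathbb E\,\mathsf{KL}(\mu\|\pi)\le\Lambda d$ for every $F\in\mathcal C_d$.

This is a weak requirement, since the initialization $\mu=\Gamma$ already meets it.

## 6 Results

### 6.1 Diffuse Queries

Let $N_d(\rho,\varepsilon)$ be the least $N\ge1$ for which some $N$-query algorithm satisfying Assumption 2 returns $\hat m$ with $\mathbb P(|\hat m-m(\pi)|\le\varepsilon)\ge\frac23$ for every $F\in\mathcal C_d$.

**Theorem 1 (Oracle Complexity of the Mean).** For $1\le\rho\le c\sqrt d$ and $\varepsilon\ge1$,
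$$\frac{c\,\rho^2}{(d\varepsilon\log d)^{2/3}}-C\log d\ \le\ \log N_d(\rho,\varepsilon)\ \le\ C\Big(1+\frac{\rho^2}{(d\varepsilon)^{2/3}}\Big)\log^3d .$$
The lower bound holds for all $1\le\rho\le\sqrt d$. Moreover, $N_d(\rho,\varepsilon)\le d^C$ when also $\rho\le c(d\varepsilon)^{1/3}$.

The estimate $\hat m$ is unrestricted, so importance weights, control variates and other post-processing cannot avoid the lower bound. The proofs are in Appendices B.3 and D.1.

**Corollary 1 (Adaptive Importance Sampling).** Let $\rho=c_0\sqrt d$, with $c_0$ as in Theorem 3. Under Assumption 2, producing one point whose law is within total variation $\frac1{10}$ of $\pi$, for every $F\in\mathcal C_d$, has query complexity $\exp\tilde\Theta(d^{1/3})$.

### 6.2 Unrestricted Queries

**Theorem 2 (Stationary Approximations Miss the Mean).** For each $\Lambda\ge1$ there is $c_\Lambda>0$ such that the following holds whenever $N\ge d$ and
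$$\varepsilon_N:=\frac{c_\Lambda\sqrt d}{(\log N)^{3/2}\log d}\ge1 .$$
For every $N$-query algorithm satisfying Assumption 3, some $F\in\mathcal C_d$ satisfies both
$$\mathbb E\,|m(\mu)-m(\pi)|+\mathbb E\Big|\int\nabla F\,d\mu\Big|\ \ge\ \varepsilon_N,\tag{5}$$
$$\mathbb E\,\mathcal W_1(\mu^{(1)},\pi^{(1)})+\mathbb E\,\mathsf{KSD}(\mu\|\pi)\ \ge\ \varepsilon_N.\tag{6}$$

The vector $\int\nabla F\,d\mu$ is the gradient of $\mathsf{KL}(\mu\|\pi)$ with respect to translations of $\mu$. It vanishes at every stationary point of every family with a location parameter. With $N=\mathrm{poly}(d)$, such an output has mean error $\Omega(\sqrt d/\log^{5/2}d)$, while the mode already has error at most $\sqrt{2d}$. An algorithm could find the mean by MCMC and center its output there, but (5) shows that the variational objective would then push it away.

**Corollary 2 (Lower Bound for VP-SVGD).** Run VP-SVGD for $T$ steps with batch size $K$, and let $\mu$ be the conditional law of its outputs. Suppose that $\mathbb E\,\mathsf{KL}(\mu\|\pi)\le\Lambda d$ and $\mathbb E\,\mathsf{KSD}(\mu\|\pi)\le\frac12$ throughout $\mathcal C_d$. If $N=\max(KT,d)$ and $\varepsilon_N\ge1$, then some $F\in\mathcal C_d$ has $\mathbb E\,\mathcal W_1(\mu^{(1)},\pi^{(1)})\ge\varepsilon_N/2$.

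This follows from (6), because VP-SVGD evaluates $\nabla F$ at only $KT$ points. Its hypotheses are what the analysis in [1] provides. For the kernel of Definition 2, under the step-size conditions of [1, Theorem 1], the proof of that theorem gives
$$\mathbb E\,\mathsf{KL}(\mu\|\pi)\le\mathcal K,\qquad\mathbb E\,\mathsf{KSD}^2(\mu\|\pi)\le\frac{2\mathcal K}{\gamma T},\qquad\mathcal K=\mathsf{KL}(\mu_0\|\pi)+\frac{3\gamma^2T\bar\xi^2}{K}.$$
Here $\bar\xi$ is their bound on the RKHS norm of an update, and their initialization has $\mathsf{KL}(\mu_0\|\pi)=O(d)$. Corollary 2 therefore applies whenever $\gamma^2T\bar\xi^2\le Kd$ and $\gamma T\ge Cd$.

### 6.3 CVP-SVGD

**Theorem 3 (Convergence of CVP-SVGD).** Let Assumption 1 hold, with $\eta,h\in[\frac1d,\frac12]$. Set $\delta=\eta^2h^{3/2}$, $\gamma=\delta^2$ and $b=Jd/\delta$, and let
$$\log T\ge Ch^{-1}\log^2(1/\delta)\log d .$$
Then all query laws and $\bar\mu$ are $c_0\sqrt d$-diffuse for an absolute constant $c_0\in(0,1)$, and
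$$\mathbb E\,\mathcal W_2^2(\bar\mu,\pi)\le C\eta^2h^3d,\qquad\mathbb E\,|m(\bar\mu)-m(\pi)|^2\le C\eta^4h^3d,$$
$$\mathbb E\big[\mathsf{KL}(\bar\mu\|\pi)+\mathsf{KL}(\pi\|\bar\mu)\big]\le C\eta^2h^2d .$$

**Oracle Complexity.** On $\mathcal C_d$, any fixed error per coordinate needs $\mathrm{poly}(d)$ virtual particles. For $\log N\ge C\log^3d$, take $h\asymp\log^3d/\log N$. Since $|\int\nabla F\,d\bar\mu|\le\frac32\mathcal W_2(\bar\mu,\pi)$, the left side of (5) is then $\tilde O(\sqrt d/(\log N)^{3/2})$. So (5) is sharp up to powers of $\log d$.

**Comparison with Prior Work.** Baliga [4] found the rates $h^3d$ and $h^2d$ for learning the whole law from samples of $\pi$, with $1/h$ playing the role of a polynomial degree. Theorem 3 attains them using only diffuse queries from the algorithm's own approximation. Its extra factor $\eta^2$ in the mean bound is what yields Theorem 1 for every $\rho$. Our lower bounds do not follow from [4], since $O(d)$ samples determine the mean.

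## 7 Proof Sketch

**Lower Bounds.** Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. For an integer $p\ge1$ and small absolute constants $a_1,a_2$, put
$$\ell=\sqrt{d/p},\qquad V=\frac{a_1^2d}{p^2\log d},\qquad\lambda=\frac V\ell,\qquad\theta=a_2\lambda=\frac{a_1^2a_2\sqrt d}{p^{3/2}\log d}.$$
Let $G$ be the centered stationary Gaussian field on $\mathbb R^{d-1}$ with covariance
$$\mathsf C(y)=\prod_i\cos^{2p}\big(y_i/(4\sqrt d)\big).$$
Fix three smooth functions on $\mathbb R$:

- $\phi$ takes values in $[0,1]$, equals $1$ on $[\frac12,2]$, and vanishes outside $[\frac14,9]$.
- $\chi$ takes values in $[0,1]$, equals $0$ on $(-\infty,\frac1{20}]$, and equals $1$ on $[\frac1{10},\infty)$.
- $\psi(t)=t$ on $[-1,1]$, $|\psi'|\le1$, and $\psi$ vanishes outside $[-4,4]$.

Define
$$W(y)=\sqrt V\,\phi(|y|^2/d)\,G(y),\qquad Q(x)=a_2\lambda^2\,\psi(x_1/\lambda)\,\chi(W(y)/V),$$
$$F_\pm(x)=\tfrac12|x|^2-W(y)\mp Q(x),\qquad A=\{x:\ W(y)\ge V/20,\ |x_1|\le4\lambda\}.$$
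The two potentials agree outside the closed set $A$, but their targets $\pi_\pm$ have distant means.

**Lemma 1 (Hard Instances).** There are absolute constants $a_1,a_2,p_0$ such that, if $p\ge p_0$ and $\theta\ge1$, then with probability at least $0.99$,
$$F_\pm\in\mathcal C_d\qquad\text{and}\qquad\int|x_1\mp\theta|\,d\pi_\pm\le2 .$$

The set $A$ lies in $\mathcal D=\{|x_1|\le\sqrt d,\ |y|\le3\sqrt d\}$. No spread-out measure computed from few queries gives it appreciable mass.

**Lemma 2 (Spread-Out Measures Miss $A$).** Let $\theta\ge1$, $N\ge1$ and $0<r\le\sqrt d$. Suppose an algorithm makes at most $N$ arbitrary queries to $(G,\nabla G)$. It then chooses a sub-probability measure $\nu$ on $\mathcal D$ with $\nu(\{x:|y-y'|\le r\})\le e^{-d/2}$ for all $y'$. Then
$$\mathbb E\,\nu(A)\le C\sqrt{Nd}\,\exp(-cpr^2/d).$$

For Theorem 1 we apply Lemma 2 to each query law. For Theorem 2 we apply it to the output.

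**Upper Bounds.** Under the hypotheses of Theorem 3, the fixed point $u$ of (4) is accurate and has a kernel approximation of moderate norm.

**Lemma 3 (Accuracy of the Fixed Point).** For every control $f$,
$$\mathcal W_2^2(\mu_f,\pi)\le C\big(\eta^2h^3d+\|f-u\|^2\big),\qquad|m(\mu_f)-m(\pi)|^2\le C\big(\eta^4h^3d+\|f-u\|^2\big),$$
$$\mathsf{KL}(\mu_f\|\pi)+\mathsf{KL}(\pi\|\mu_f)\le C\big(\eta^2h^2d+\|f-u\|^2/h\big).$$

Let $\mathcal H^j$ be the $\mathbb R^d$-valued RKHS of $k_j$, and set $\|f\|_{\mathcal H}^2=\sum_j\Delta_j\|f_j\|_{\mathcal H^j}^2$.

**Lemma 4 (Kernel Approximation).** We have $\|u\|\le3\sqrt d$, and there is a control $f^\circ$ with
$$\|f^\circ-u\|+\|\Pi u-u\|\le C\delta\sqrt d,\qquad\|f^\circ\|_{\mathcal H}^2\le\exp\big(Ch^{-1}\log^2(1/\delta)\log d\big).$$

Theorem 3 then follows from a stochastic descent inequality for $\|f_t-f^\circ\|_{\mathcal H}^2$.

## 8 Conclusion

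For well-conditioned log-concave targets, variational inference in either of our two senses needs $\exp\tilde\Theta(d^{1/3})$ queries to find the mean, and virtual particles attain this cost. Our lower bounds do not cover the empirical measure of the original SVGD, whose particles are reused and whose KL divergence is infinite. Other open questions are the logarithmic factors, the dependence on the condition number, and the tradeoff for $\varepsilon<1$.

## A Preliminaries

We use three standard facts.

**(P1)** Let $\nu\propto e^{-\Phi}$ on $\mathbb R^n$, with $\alpha I\preceq\nabla^2\Phi\preceq\beta I$ and minimizer $x_*$. The Cramér–Rao and Brascamp–Lieb inequalities give $\beta^{-1}I\preceq\mathrm{Cov}(\nu)\preceq\alpha^{-1}I$. Integration by parts gives $\int|x-x_*|^2d\nu\le n/\alpha$. An $L$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-\alpha s^2/(2L^2)}$ [12].

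**(P2)** For $L>0$, $\mu(\log\frac{d\mu}{d\nu}>L)\le(\mathsf{KL}(\mu\|\nu)+1)/L$. This holds because the negative part of $\log\frac{d\mu}{d\nu}$ has $\mu$-integral at most $1$.

**(P3)** A ball of radius $r$ in $\mathbb R^n$ has volume at most $(5r/\sqrt n)^n$.

For $s=1-t$, we have $\nabla_xv(t,x)=\Sigma/s^2-I/s$, where $\Sigma$ is the covariance of the density proportional to $e^{-U(x')-|x'-x|^2/(2s)}$. Under Assumption 1, (P1) gives $\|\nabla_xv\|_{\rm op}\le2\eta$. By (3), $v_t$ is a martingale, so Itô's formula gives $dv_t=\nabla_xv(t,Y_t)dB_t$. Hence
$$\mathbb E|v_t-v_{t'}|^2\le4\eta^2d\,|t-t'|.\tag{7}$$

The next lemma is an application of the variational method of [13].

**Lemma 5.** If $W$ is smooth and compactly supported with $\|\nabla^2W\|_{\rm op}\le\frac14$, then
$$\log\int e^Wd\Gamma\ge\int W\,d\Gamma+\tfrac25\mathrm{Var}_\Gamma(W).$$

*Proof.* Let $w_t=\mathbb E[\nabla W(B_1)\mid\mathcal F_t]$. The Clark–Ocone formula gives $\|w\|^2=\mathrm{Var}_\Gamma(W)$. By Taylor's theorem,
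$$\mathbb E\,W(X(\beta w))\ge\int W\,d\Gamma+(\beta-\beta^2/8)\|w\|^2 .$$
Apply $\log\int e^Wd\Gamma\ge\int W\,d\mu-\mathsf{KL}(\mu\|\Gamma)$ with $\mu=\mu_{\beta w}$, use (2), and take $\beta=\frac45$. ∎

**Lemma 6 (Resampling).** Suppose an algorithm makes at most $q$ adaptive linear measurements of $\xi\sim\mathcal N(0,I_M)$. Then there is $\xi'\sim\mathcal N(0,I_M)$, independent of the algorithm's history, with $\mathbb E|\xi-\xi'|^2\le2q$.

*Proof.* Let $P$ be the orthogonal projection onto the span of the measurement vectors. Given the history, including internal randomness, $P\xi$ is known and $(I-P)\xi\sim\mathcal N(0,I-P)$. This follows by induction, since each new measurement reveals at most one coordinate of the remaining Gaussian. In particular,
$$\mathbb E|P\xi|^2=M-\mathbb E|(I-P)\xi|^2=\mathbb E\,\mathrm{rank}\,P\le q .$$
Take $\xi'=(I-P)\xi+P\xi''$, where $\xi''$ is an independent standard Gaussian. ∎

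## B Analysis of the Lower Bounds

Let $\omega\in\mathbb R^{d-1}$ have independent coordinates, each a sum of $2p$ independent signs divided by $4\sqrt d$. Then $\mathsf C(y)=\mathbb E\cos\langle\omega,y\rangle$. Since $\omega$ takes finitely many values, we can write $G(y)=\langle\xi,\Phi(y)\rangle$. Here $\xi$ is a finite-dimensional standard Gaussian, $\Phi$ is smooth, and $\langle\Phi(y),\Phi(y')\rangle=\mathsf C(y-y')$. The inequality $\cos t\le e^{-t^2/2}$ for $|t|\le\frac32$ gives
$$0\le\mathsf C(y)\le e^{-p|y|^2/(16d)}\qquad\text{for }|y|\le6\sqrt d.\tag{8}$$
We take $a_1,a_2\le\frac1{100}$. Since $V=\lambda^2p\log d/a_1^2$, the condition $\theta\ge1$ implies
$$p\le d^{1/3},\qquad V\ge\max(p,\lambda^2),\qquad4\lambda\le\sqrt d.\tag{9}$$

### B.1 Proof of Lemma 1

**Curvature.** For a unit vector $e$, the variable $\langle\omega,e\rangle$ is subgaussian with variance proxy at most $\ell^{-2}$. So for unit vectors $e_i$ and $r\le3$,
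$$\mathbb E(\partial_{e_1}\cdots\partial_{e_r}G(y))^2=\mathbb E\prod_i\langle\omega,e_i\rangle^2\le C\ell^{-2r}.$$
For $r\le2$, consider the Gaussian process $(y,e)\mapsto\ell^r\partial_e^rG(y)$ on $\{|y|\le3\sqrt d,\ |e|\le1\}$. Its variance is at most $C$, and its $L^2$ increments are at most $C(|y-y'|/\ell+|e-e'|)$. Its covering number at scale $s\le1$ is therefore at most $(C\sqrt p/s)^{2d}$. By Dudley's inequality [14] and Markov's inequality, with probability at least $0.995$,
$$\|\nabla^rG(y)\|_{\rm op}\le C\ell^{-r}\sqrt{d\log d}\qquad(r=0,1,2,\ \ |y|\le3\sqrt d).$$
The $r$-th derivative of $\phi(|y|^2/d)$ has norm at most $Cd^{-r/2}\le C\ell^{-r}$, and $\sqrt V=a_1\ell^2/\sqrt{d\log d}$. For small $a_1$ we conclude that
$$|\nabla W|\le\ell,\qquad\|\nabla^2W\|_{\rm op}\le\tfrac14\qquad\text{everywhere}.$$
By (9), both $x_1/\lambda$ and $W/V$ have gradient at most $\lambda^{-1}$ and Hessian at most $\lambda^{-2}$ in norm. Thus $\|\nabla^2Q\|_{\rm op}\le Ca_2\le\frac14$ for small $a_2$. Both $W$ and $Q$ vanish near the origin, so $F_\pm\in\mathcal C_d$.

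**The Target Passes the Gate.** Abbreviate $\phi(|y|^2/d)$ by $\phi_y$. By (8),
$$\beta_0:=\iint\phi_y\phi_{y'}\mathsf C(y-y')\,d\Gamma\,d\Gamma\le\Gamma^{\otimes2}(|y-y'|^2\le d)+e^{-p/16}.$$
This is arbitrarily small when $d$ and $p_0$ are large. Taking moments over $\xi$,
$$\mathbb E\Big(\int Wd\Gamma\Big)^2=V\beta_0,\qquad\mathbb E\int W^2d\Gamma\ge0.9V,\qquad\mathrm{Var}\Big(\int W^2d\Gamma\Big)\le2V^2\beta_0 .$$
By Chebyshev's inequality, with probability at least $0.995$ we have $|\int Wd\Gamma|\le V/100$ and $\mathrm{Var}_\Gamma(W)\ge V/2$. On both events, Lemma 5 gives $\int e^Wd\Gamma\ge e^{0.19V}$. Also $|Q|\le2a_2\lambda^2\le0.02V$. Since $\pi_\pm\propto e^{W\pm Q}\,\Gamma$,
$$\pi_\pm(W<V/10)\le e^{0.12V}/e^{0.17V}=e^{-V/20}.$$

**The First Coordinate.** Fix $y$ and put $\bar\chi=\chi(W(y)/V)$. The conditional potential of $x_1$ is $\frac12$-strongly convex. Its derivative $x_1\mp\theta\bar\chi\psi'(x_1/\lambda)$ vanishes at $\pm\theta\bar\chi$, because $\theta\le\lambda$. By (P1) and $\theta\le\sqrt V/100$,
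$$\int|x_1\mp\theta|\,d\pi_\pm\le\sqrt2+\theta e^{-V/20}\le2 .\qquad∎$$

### B.2 Proof of Lemma 2

Each query consists of $d$ linear measurements of $\xi$. Let $\xi'$ be given by Lemma 6, and let $W'$ be the field built from $\xi'$. Pointwise,
$$\mathbf 1_A\le\mathbf 1\{W'\ge V/40\}+\frac{40}V|W-W'| .$$
The field $W'$ is independent of $\nu$ and has variance at most $V$ at each point. The first term therefore contributes at most $e^{-V/3200}$ to $\mathbb E\,\nu(A)$.

For the second term, let $\sigma(y)$ be the sign of $W(y)-W'(y)$. Since $\mathsf C\ge0$,
$$\int|W-W'|\,d\nu=\sqrt V\Big\langle\xi-\xi',\int\sigma(y)\phi_y\Phi(y)\,d\nu\Big\rangle\le\sqrt V\,|\xi-\xi'|\Big(\iint\mathsf C(y-y')\,d\nu\,d\nu\Big)^{1/2}.$$
Split the double integral at $|y-y'|=r$. By (8) and the hypothesis on $\nu$, it is at most $\beta=e^{-d/2}+e^{-pr^2/(16d)}$. Hence
$$\mathbb E\,\nu(A)\le e^{-V/3200}+40\sqrt{2Nd\beta/V}.$$
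The claim follows because $pr^2/d\le p\le\min(V,d)$. ∎

### B.3 Lower Bounds in Theorem 1 and Corollary 1

Take
$$p=\Big\lfloor\Big(\frac{a_1^2a_2\sqrt d}{100\,\varepsilon\log d}\Big)^{2/3}\Big\rfloor .$$
If $p<p_0$, the claimed lower bound is negative. Otherwise $\theta\ge100\varepsilon$ and $p\rho^2/d\asymp\rho^2/(d\varepsilon\log d)^{2/3}$.

Run the algorithm on the reference potential $\frac12|x|^2-W(y)$, whose oracle can be simulated from $(G,\nabla G)$. The set $\{x\in\mathcal D:|y-y'|\le\rho/2\}$ is covered by $3\sqrt d$ balls of radius $\rho$. Each query law gives it mass at most $3\sqrt d\,e^{-d}\le e^{-d/2}$. Apply Lemma 2 with $r=\rho/2$ to the restriction of each query law to $\mathcal D$:
$$\mathbb P(\text{some query lies in }A)\le CN^{3/2}\sqrt d\,e^{-cp\rho^2/d}.$$
If $\log N$ is below the claimed bound, this probability is at most $0.01$. We can then fix a realization of $G$ that satisfies Lemma 1 and for which the probability is at most $0.02$.

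Couple the runs on $F_+$, $F_-$ and the reference potential by using the same randomness. They coincide with probability at least $0.98$. But $|m(\pi_+)-m(\pi_-)|\ge2\theta-4>2\varepsilon$. The two success probabilities thus sum to at most $1.02<\frac43$, which proves the lower bound in Theorem 1.

For Corollary 1, take $\varepsilon=1$. The event $\{x_1>0\}$ shows that $\mathrm{TV}(\pi_+,\pi_-)\ge1-4/\theta\ge0.96$, while the two output laws are within total variation $0.02$. They cannot both have error at most $\frac1{10}$. ∎

### B.4 Proof of Theorem 2

Let $\Gamma_2=\mathcal N(0,2I)$. Every $F\in\mathcal C_d$ satisfies $\frac14|x|^2\le F(x)-F(0)\le\frac34|x|^2$. Hence $\pi\le3^{d/2}\Gamma_2$, and $\mathsf{KL}(\mu\|\Gamma_2)\le\mathsf{KL}(\mu\|\pi)+d$.

Run the algorithm on $F_+$, whose oracle can also be simulated from $(G,\nabla G)$. Let $\mu'$ be the part of $\mu$ that has density at most $e^{30\Lambda d}$ with respect to $\Gamma_2$. For each fixed $G$ with $F_+\in\mathcal C_d$, Assumption 3 and (P2) give $\mathbb E\,\mu'(\mathbb R^d)\ge0.9$.

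By (P3) and the Gaussian tail bound, there are $r_\Lambda\in(0,1]$ and $R=R(\Lambda)$ such that
$$\mu'(|y-y'|\le r_\Lambda\sqrt d)\le e^{30\Lambda d}(Cr_\Lambda)^{d-1}\le e^{-d/2},\qquad\mu'(|x|>R\sqrt d)\le0.01 .$$
Take $p=\lceil C_\Lambda\log N\rceil$ with $C_\Lambda$ large, and then $c_\Lambda$ so small that $\theta\ge8e^{R^2/2}\varepsilon_N$. Lemma 2, applied to $\mu'$ restricted to $\mathcal D$, gives $\mathbb E\,\mu'(A)\le0.01$. Fix a realization of $G$ that satisfies Lemma 1 and has $\mathbb E\,\mu'(A)\le0.02$. For $F=F_+$ and $A'=\{x\notin A:|x|\le R\sqrt d\}$, we get $\mathbb E\,\mu(A')\ge\frac34$.

Both conclusions come from the pointwise inequality
$$\partial_1F(x)-(x_1-\theta)=\theta\big(1-\psi'(x_1/\lambda)\chi(W(y)/V)\big)\ge\theta\,\mathbf 1_{A'}(x).\tag{10}$$
Integrate (10) against $\mu$ and use $|m_1(\pi)-\theta|\le2$:
$$\int\partial_1F\,d\mu+m_1(\pi)-m_1(\mu)\ge\theta\mu(A')-2 .$$
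The right side has expectation at least $6\varepsilon_N-2\ge\varepsilon_N$, which proves (5).

Next let $g(x)=k(x,0)=e^{-|x|^2/(2d)}$. Then $\|g\|_{\mathcal H_0}=1$, $0\le g\le1$ and $|\partial_1g|\le1$. Multiplying (10) by $g$ gives
$$\mathsf{KSD}(\mu\|\pi)\ge\int(g\,\partial_1F-\partial_1g)\,d\mu\ge\theta e^{-R^2/2}\mu(A')-\int|x_1-\theta|\,d\mu-1 .$$
By Lemma 1, $\int|x_1-\theta|\,d\mu\le\mathcal W_1(\mu^{(1)},\pi^{(1)})+2$. So the left side of (6) is at least $6\varepsilon_N-3\ge\varepsilon_N$. ∎

## C Analysis of CVP-SVGD

Put $\tau=1-h$. For a control $f$, let $M_f=B_\tau+\sum_j\Delta_jf_j$. This is a function of $z_{<J}$, and $X(f)=M_f+\sqrt h\,z_J$. Our grid satisfies $\sum_j\Delta_j^2\le2h^2$ and $\sum_j\Delta_j^3\le2h^3$.

### C.1 Proof of Lemma 3

**Wasserstein Distance.** On square-integrable random vectors, define the $\eta$-contraction
$$\mathcal T(X)=B_1-\sum_j\Delta_j\,\mathbb E[\nabla U(X)\mid\mathcal F_{t_j}].$$
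For functions of the seed, conditioning on $\mathcal F_{t_j}$ is the same as conditioning on $z_{<j}$. So $X(u)$ is the fixed point of $\mathcal T$. By (3),
$$Y_1-\mathcal T(Y_1)=\sum_j\int_{t_j}^{t_{j+1}}(v_t-v_{t_j})\,dt .$$
The summands are martingale differences, hence orthogonal. By (7), the sum has squared norm at most $4\eta^2d\sum_j\Delta_j^3$. The contraction property gives
$$\|X(u)-Y_1\|_2\le C\eta h^{3/2}\sqrt d.\tag{11}$$
Together with $\|X(f)-X(u)\|_2\le\|f-u\|$, this proves the first bound.

**Mean.** By (3) and (4), $\mathbb EY_1=-\mathbb E\nabla U(Y_1)$ and $\mathbb EX(u)=-\mathbb E\nabla U(X(u))$. Thus $|\mathbb EX(u)-\mathbb EY_1|\le\eta\|X(u)-Y_1\|_2$, and (11) gives the second bound.

**Reverse KL.** Let $\mathcal L(f)=\mathbb E\,U(X(f))+\frac12\|f\|^2$. By (2) and its equality case, $\mathsf{KL}(\mu_f\|\pi)\le\mathcal L(f)-\mathcal L(v)$. In the expansion of $\mathcal L$ about $v$, the linear term is
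$$\mathbb E\int_0^1\langle\nabla U(Y_1)+v_t,\ f_t-v_t\rangle\,dt,$$
which vanishes by (3). Hence $\mathsf{KL}(\mu_f\|\pi)\le\frac{1+\eta}2\|f-v\|^2$. Moreover $\|u_j-v_{t_j}\|_2\le\eta\|X(u)-Y_1\|_2$, so (7) and (11) give $\|u-v\|^2\le C\eta^2h^2d$. The triangle inequality completes this case.

**Forward KL.** Let $M^\circ=\mathbb E[Y_1\mid\mathcal F_\tau]=Y_\tau+hv_\tau$. Then
$$Y_1=M_f+(B_1-B_\tau)+\int_\tau^1\Big(v_t-v_\tau+\frac{M^\circ-M_f}h\Big)dt .$$
Given $\mathcal F_\tau$, the law of $X(f)$ is $\mathcal N(M_f,hI)$. Apply (2) conditionally on the interval $[\tau,1]$, then use joint convexity of KL and (7):
$$\mathsf{KL}(\pi\|\mu_f)\le4\eta^2h^2d+\|M^\circ-M_f\|_2^2/h .$$
Since $M^\circ-M_f=\mathbb E[Y_1-X(f)\mid\mathcal F_\tau]$, the claim follows from (11). ∎

### C.2 Proof of Lemma 4

**A Dimension-Free Analytic Norm.** Let $\varrho=\sqrt h/12$. For a smooth $\mathbb R^d$-valued map $P$, define
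$$[P]_r=\frac1{r!}\sup_z\sup_{|e|=1}\big\|\nabla^r\langle e,P\rangle(z)\big\|_{\rm HS},\qquad\mathsf N(P)=\sum_{r\ge1}[P]_r\varrho^r .$$
This seminorm does not increase when some arguments of $P$ are averaged out.

Let $\Psi(x)=\mathbb E\nabla U(x+\sqrt hZ)$ with $Z\sim\Gamma$, and let $\mathrm{He}_n$ denote the $n$-th Hermite tensor. Differentiating the Gaussian density gives
$$\nabla^r\langle e,\Psi\rangle(x)=h^{-(r-1)/2}\,\mathbb E\big[\nabla^2U(x+\sqrt hZ)e\otimes\mathrm{He}_{r-1}(Z)\big].$$
By Bessel's inequality, the expectation has Hilbert–Schmidt norm at most $\eta\sqrt{(r-1)!}$. Thus $[\Psi]_r\le\eta h^{-(r-1)/2}$.

Consider Faà di Bruno's formula for $\nabla^r\langle e,\Psi\circ P\rangle$. Up to a permutation of indices, each term is the image of some $\nabla^n\langle e,\Psi\rangle$ under a tensor product of linear maps $e'\mapsto\nabla^{r_i}\langle e',P\rangle$. These maps have operator norms at most $r_i![P]_{r_i}$, and operator norms multiply under Hilbert tensor products. The scalar formula therefore majorizes the tensor formula. When $\mathsf N(P)<\sqrt h$, this gives
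$$\mathsf N(\Psi\circ P)\le\sum_{n\ge1}[\Psi]_n\mathsf N(P)^n\le\frac{\eta\,\mathsf N(P)}{1-\mathsf N(P)/\sqrt h}.\tag{12}$$

We have $\mathcal R(f)_j=-\mathbb E[\Psi(M_f)\mid z_{<j}]$. Suppose $\mathsf N(f_j)\le2\varrho$ for all $j$. Since $\mathsf N(B_\tau)\le\varrho$, we get $\mathsf N(M_f)\le3\varrho=\sqrt h/4$. Then (12) gives $\mathsf N(\mathcal R(f)_j)\le2\varrho$. By induction, all iterates $\mathcal R^i(0)$ satisfy this bound, and they converge to $u$ in $L^2$.

**Size and Clipping.** The components of the iterates are $2$-Lipschitz, so each $u_j$ has a $2$-Lipschitz version. Also
$$\|u\|\le2\|\mathcal R(0)\|\le3\sqrt d,\qquad\|u_j\|_2\le\|\nabla U(X(u))\|_2\le3\sqrt d .$$
By (P1), $\mathbb P(|u_j|>3\sqrt d+s)\le e^{-s^2/8}$. Hence $\|u_j\|_4\le C\sqrt d$ and $\|\Pi u-u\|\le e^{-d}\le\delta\sqrt d$.

**Hermite Truncation.** Put $r=\lceil\log(1/\delta)\rceil$ and $q=\lceil2e^2r^2/\varrho^2\rceil$. Then $2r\le q\le Ch^{-1}\log^2(1/\delta)$. Let $g$ be a scalar coordinate of a component of an iterate, with Hermite components $g_n$. Since $[g]_r\le\varrho^{-r}$,
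$$(q/2)^r\sum_{n>q}\|g_n\|_2^2\le\sum_nn(n-1)\cdots(n-r+1)\|g_n\|_2^2=\mathbb E\|\nabla^rg\|_{\rm HS}^2\le(r/\varrho)^{2r}.$$
So $\sum_{n>q}\|g_n\|_2^2\le e^{-2r}\le\delta^2$. This bound passes to the $L^2$ limit. The degree-$q$ Hermite truncation $P_j$ of $u_j$ therefore satisfies $\|P_j-u_j\|_2\le\delta\sqrt d$.

**Embedding in the RKHS.** Let $D=Jd$, so that $b=D/\delta$, and define $f_j^\circ=e^{-|z_{<j}|^2/(2b)}P_j$. Then
$$\|f_j^\circ-u_j\|_2\le\|P_j-u_j\|_2+\frac1{2b}\big\||z_{<j}|^2\big\|_4\,\|u_j\|_4\le C\delta\sqrt d .$$
The functions $e^{-|z|^2/(2b)}z^\alpha/\sqrt{\alpha!\,b^{|\alpha|}}$ form an orthonormal basis of the Gaussian RKHS [15, Section 4.4]. Expanding Hermite polynomials in monomials, the squared RKHS norm of $e^{-|z|^2/(2b)}\mathrm{He}_\alpha/\sqrt{\alpha!}$ equals
$$\prod_i\sum_l\binom{\alpha_i}{2l}\binom{2l}l4^{-l}\,b^{\alpha_i-2l}\le(1+b)^{|\alpha|}.$$
There are at most $(D+1)^q$ multi-indices of degree at most $q$, and $\|P_j\|_2^2\le9d$. By Cauchy–Schwarz,
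$$\|f_j^\circ\|_{\mathcal H^j}^2\le9d\,\big((1+b)(D+1)\big)^q .$$
Since $b,D\le d^C$, the lemma follows. ∎

### C.3 Proof of Theorem 3

**Descent.** Let $e_t=f_t-f^\circ$ and $\zeta=\|f^\circ-u\|+\|\Pi u-u\|\le C\delta\sqrt d$. Since $\Pi$ is $1$-Lipschitz,
$$\|\Pi f_t-u\|\le\|e_t\|+\zeta.\tag{13}$$
Put $g_j=f_{t,j}+\nabla U(X(\Pi f_t))$, viewed as a function of the seed. The reproducing property and $k_j(z,z)=1$ give
$$\|e_{t+1}\|_{\mathcal H}^2=\|e_t\|_{\mathcal H}^2-2\gamma\sum_j\Delta_j\big\langle e_{t,j}(z^{(t)}),g_j(z^{(t)})\big\rangle+\gamma^2\sum_j\Delta_j|g_j(z^{(t)})|^2 .$$
Average over the fresh seed $z^{(t)}$. Because $e_{t,j}$ depends only on $z_{<j}$, the first sum has expectation $\langle e_t,f_t-\mathcal R(\Pi f_t)\rangle$, in the inner product of $\|\cdot\|$. By (4) and (13), this equals
$$\big\langle e_t,\ e_t+(f^\circ-u)+\mathcal R(u)-\mathcal R(\Pi f_t)\big\rangle\ge\tfrac12\|e_t\|^2-\tfrac32\zeta\|e_t\|\ge\tfrac14\|e_t\|^2-\tfrac94\zeta^2 .$$
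The second sum has expectation at most $2\|e_t\|^2+Cd$, because $\|f^\circ\|\le C\sqrt d$ and $\|X(\Pi f_t)\|_2\le9\sqrt d$. Since $\gamma\le\frac18$,
$$\mathbb E\|e_{t+1}\|_{\mathcal H}^2\le\mathbb E\|e_t\|_{\mathcal H}^2-\frac\gamma4\,\mathbb E\|e_t\|^2+C\gamma(\zeta^2+\gamma d).$$
Summing over $t$ and using Lemma 4 with the choices of $\gamma$ and $T$,
$$\mathbb E\|e_S\|^2\le\frac{4\|f^\circ\|_{\mathcal H}^2}{\gamma T}+C(\zeta^2+\gamma d)\le C\delta^2d .$$
By (13), $\mathbb E\|\Pi f_S-u\|^2\le C\eta^4h^3d$. Lemma 3 now gives all the error bounds.

**Diffuseness.** Let $f$ be any control bounded by $8\sqrt d$, and put $\mathcal E=\exp(-\int f\cdot dB-\frac12\int|f|^2dt)$. By Girsanov's theorem, $X(f)\sim\Gamma$ under $\mathcal E\,d\mathbb P$. Also $\mathbb E\,\mathcal E^{-1}\le e^{64d}$. Cauchy–Schwarz gives $\mu_f(O)\le e^{32d}\,\Gamma(O)^{1/2}$ for every Borel set $O$. By (P3), this is at most $e^{-d}$ for balls of radius $c_0\sqrt d$, if $c_0$ is small. ∎

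## D Oracle Complexity Upper Bounds

### D.1 Upper Bounds in Theorem 1

We run a Langevin chain on a smoothed target and compute its drift by local variational inference. The local targets are those of the proximal sampler [16].

Let $H=\rho^2/(c_0^2d)$. For $1\le\rho\le c_0\sqrt d/10$ we have $\frac1d\le H\le\frac1{100}$. Write $\pi*\mathcal N(0,HI)\propto e^{-F_H}$. This measure has the same mean as $\pi$. For $y\in\mathbb R^d$, define
$$\pi_y(w)\propto\exp\big(-\tfrac12|w|^2-U_y(w)\big),\qquad U_y(w)=F(y+\sqrt Hw).$$
Differentiation gives $\nabla F_H(y)=-m(\pi_y)/\sqrt H$ and $\nabla^2F_H(y)=(I-\mathrm{Cov}(\pi_y))/H$. By (P1), $\frac13I\preceq\nabla^2F_H\preceq\frac32I$.

**Estimating the Drift.** For $|y|\le6\sqrt d$, the target $\pi_y$ satisfies Assumption 1 with $\eta=\frac32H$. Run Algorithm 1 on it. In the original coordinates its queries are diffuse at radius $c_0\sqrt{Hd}=\rho$. Computing $m(\bar\mu)$ needs no further queries. By Theorem 3, the estimate $\hat g(y)=-m(\bar\mu)/\sqrt H$ satisfies
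$$\|\hat g(y)-\nabla F_H(y)\|_2\le C(Hh)^{3/2}\sqrt d\le\varepsilon/10$$
for $h=\min\{\frac12,\ c\varepsilon^{2/3}/(Hd^{1/3})\}\ge\frac1d$. The logarithm of the number of queries is at most
$$Ch^{-1}\log^3d\le C\big(1+\rho^2/(d\varepsilon)^{2/3}\big)\log^3d .$$

When $\rho\le c(d\varepsilon)^{1/3}$, a constant control suffices. Let $w_*$ solve $w_*=-\mathbb E\nabla U_y(Z+w_*)$ with $Z\sim\Gamma$. The first two steps of Appendix C.1, applied to the one-step grid $\{0,1\}$, give $|w_*-m(\pi_y)|\le CH^2\sqrt d$. Iterate this contraction $C\log d$ times from $0$, replacing each expectation by an average over $d^4$ fresh draws. This finds $w_*$ to $L^2$ error $1/d$, with $d^C$ queries that are $\rho$-diffuse. The resulting drift error is at most $CH^{3/2}\sqrt d+d^{-1/2}\le\varepsilon/10$.

**The Outer Chain.** Let $\Pi'$ project onto the centered ball of radius $6\sqrt d$, and let $s=d^{-2}$. With a new Brownian motion $B$ and $y_0=0$, iterate
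$$y_{i+1}=\Pi'\big(y_i-s\hat g(y_i)+\sqrt2(B_{(i+1)s}-B_{is})\big).$$
Let $Z_t$ be the stationary solution of $dZ_t=-\nabla F_H(Z_t)dt+\sqrt2\,dB_t$. We use three estimates:

- By (P1), $\mathbb E|Z_t|\le2\sqrt d$ and $\|Z_t-\Pi'Z_t\|_2\le e^{-d}$.
- Stationarity gives $\mathbb E|\nabla F_H(Z_t)|^2\le\frac32d$, so $\|Z_t-Z_{t'}\|_2\le C\sqrt{sd}$ for $|t-t'|\le s$.
- The map $y\mapsto y-s\nabla F_H(y)$ is $(1-s/3)$-Lipschitz.

Consequently, $E_i=\|y_i-Z_{is}\|_2$ satisfies
$$E_{i+1}\le(1-s/3)E_i+s\varepsilon/10+Cs^{3/2}\sqrt d+e^{-d}.$$
After $\lceil3d^2\log d\rceil$ steps, $E_i\le0.3\varepsilon+C/\sqrt d\le\varepsilon/2$. The final iterate thus has bias at most $\varepsilon/2$ and norm at most $6\sqrt d$. By Chebyshev's inequality, the average of $Cd$ independent runs is within $\varepsilon$ of $m(\pi)$ with probability at least $\frac23$. The procedure uses $d^C$ drift estimates, which proves both upper bounds. ∎

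### D.2 Upper Bound in Corollary 1

Apply Theorem 3 with $\eta=\frac12$ and $h=d^{-1/3}$. After $\exp\tilde O(d^{1/3})$ queries, we have a known diffuse law $\bar\mu$ with $\mathbb E\,\mathsf{KL}(\pi\|\bar\mu)\le Cd^{1/3}$. We finish by importance resampling, whose cost is governed by this divergence, as in [17].

Let $w=d\pi/d\bar\mu$. Query $F$ at $n$ independent draws $X_i\sim\bar\mu$, and return $X_i$ with probability proportional to $w(X_i)$. The normalizing constant of $\pi$ cancels. Given $\bar\mu$, the output has the following density with respect to $\pi$, which we bound by Jensen's inequality:
$$x\mapsto\mathbb E\,\frac n{w(x)+\sum_{i=2}^nw(X_i)}\ \ge\ \frac n{w(x)+n}.$$
By (P2), its total variation error is at most
$$\int\frac w{w+n}\,d\pi\le\pi(w>\sqrt n)+n^{-1/2}\le\frac{2(\mathsf{KL}(\pi\|\bar\mu)+1)}{\log n}+n^{-1/2}.$$
For $n=\lceil\exp(C'd^{1/3})\rceil$ with $C'$ large, the expectation of the right side is at most $\frac1{10}$. ∎

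## E Literature Review

**SVGD.** Finite-particle KSD rates were developed in [18, 1, 3]. Guarantees in stronger metrics are known for regularized SVGD [19] and, locally, for the mean-field flow [20]. Ba et al. [21] analyze variance collapse when the dimension is comparable to the number of particles. The obstruction in Theorem 2 concerns location, and it persists with superpolynomially many virtual particles.

**Lower Bounds.** Query lower bounds for sampling appear in [22, 5, 6], and lower bounds in the condition number for Gaussian VI appear in [23]. The construction closest to ours is that of Zhou and Suzuki [5]. They use high-degree Gaussian fields, concentration of the target at an atypical energy, smooth gates, and sequential Gaussian conditioning, and they obtain $e^{\Omega(\log^{1/3}d)}$ for unrestricted samplers. Baliga [4] uses random-field perturbations of a Gaussian in sharp lower bounds for learning the whole law, and the exponent $d^{1/3}$ appears there for $\mathcal W_2$. Theorems 1 and 2 show that variational methods pay this cost for a single coordinate of the mean.

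**Upper Bounds.** Variational inference over diffusion drifts was developed in [24, 25]. The descent step in Appendix C.3 is the standard argument for stochastic gradient descent in an RKHS. Dimension-free polynomial approximation under strongly log-concave measures is proved in [26] and used in [4]. Our analysis approximates in the Gaussian seed, which lets the algorithm train without samples from the target.
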